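# The Exact Minimax Rate for Stochastic Bilinear Games via Filtered Extragradient and Restarted Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear games in which both the coupling matrix and the intercepts are random. In the interpolation setting we determine the best linear convergence exponent over all algorithms that query each sample once, for every condition number and noise level. The exponent is the value of an extremal problem for conformal maps. An extragradient method with filtered gradients approaches it, and no randomized algorithm exceeds it. When noise persists at the equilibrium, restarted averaging gives the efficient statistical error with leading constant one, after a burn-in whose leading constant is also optimal. Conditioning and matrix noise enter the burn-in through their sum, whereas the earlier bound contains their product. Only second moments are assumed.

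## 1 INTRODUCTION

Bilinear games are the simplest minimax problems on which gradient descent-ascent fails, and they serve as a testing ground for methods that handle rotation. Sampling the coupling matrix adds a second difficulty, because the gradient noise then grows with the distance to the equilibrium. Both difficulties are present in the problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}\ \mathbb E_\xi\big[x^\top B_\xi y+x^\top g^x_\xi+(g^y_\xi)^\top y\big].\tag{1}$$

Suppose that $\mathbb EB_\xi$ has singular values in $[\mu,L]$. Let $\sigma_B^2$ bound the variance of $B_\xi$, and let $\sigma_g^2$ bound the gradient variance at the equilibrium.

Li et al. (2022) analyzed same-sample stochastic extragradient (SEG) with restarted averaging for (1). After $K$ samples, their mean squared error bound is $C_1\sigma_g^2/(K-K_0+1)$ with $C_1\ge18/\mu^2$. Their burn-in $K_0$ is a logarithm times a quantity of order at least $(L/\mu)(1+\sigma_B^2/\mu^2)$. For $\sigma_g=0$ they prove linear convergence with exponent at most $\mu/(eL)$. We ask for the best possible leading constant, burn-in and exponent.

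**Main contributions.** Put $\chi=L/\mu+\sigma_B^2/\mu^2$.

(i) A restarted averaging method attains the efficient statistical error with leading constant one, after a burn-in of order $\chi$ times a logarithm [Theorem 3.1]. It needs neither fourth moments nor independence between the matrix and the intercepts.

(ii) Our main result identifies the exact minimax exponent $\mathfrak r(\mu,L,\sigma_B)$ under interpolation [Theorem 3.2]. The lower bound covers nonlinear, adaptive and randomized algorithms. It follows that $1/\mathfrak r$ is the sharp constant of the burn-in in the general setting [Theorem 3.3].

(iii) For $\chi\ge3$ we have $\mathfrak r\asymp1/\chi$, and reusing samples cannot improve this order. If $\mu\ll L$ and $\sigma_B^2\ll\mu L$, then $\mathfrak r\sim2\mu/L$ [Proposition 3.4].

### 1.1 Related Work

**Stochastic bilinear games.** The closest work is Li et al. (2022), whose scheduled restarts we adopt. Du et al. (2022) obtain order-optimal rates for bounded variance and list unbounded variance as an open direction. Our long extrapolation step follows Hsieh et al. (2020), and its effect resembles the Hamiltonian gradient of Loizou et al. (2020).

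**State-dependent noise and efficiency.** Alacaoglu and Kim (2026) and Yoon and Loizou (2026) study general monotone problems with unbounded variance. Ji et al. (2026) let the variance grow with $\langle F(z)-F(z^*),z-z^*\rangle$, which vanishes identically for (1). Efficiency through averaging goes back to Polyak and Juditsky (1992). Li, Lan and Pananjady (2021) combine acceleration with instance-optimality for strongly monotone policy evaluation.

**Conformal maps and feedback.** Without noise, optimal rates are governed by the Green function of the spectrum (Driscoll et al., 1998). Azizian et al. (2020) use spectral shapes, including ellipses, to accelerate methods for games. Wu et al. (2024) derive optimal methods from gain-margin design. Our upper bound uses the mean-square small-gain argument of control theory (see Bamieh, 2012). The main difficulty here is to prove that no other algorithm does better.

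**Lower bounds.** For nonrandom matrices, the order $(L/\mu)\log(1/\varepsilon)$ is necessary (Ibrahim et al., 2020), also for randomized linear solvers (Dereziński et al., 2026). We use the random-rotation technique found in Simchowitz et al. (2018) and Chewi et al. (2024).

**Organization.** §2 gives the assumptions, §3 the results, and §4 some open questions. Appendix A compares rates, and Appendix B contains the proofs.

**Notation.** We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\log^+=\max(\log,0)$. The symbol $\oint$ denotes the average over the unit circle. The constant $C$ may change from line to line.

## 2 SETTING AND ASSUMPTIONS

Let $z=(x,y)$ and let $z^*$ be the equilibrium. A *call* at $z$ draws a fresh sample $\xi$ and returns

$$F_\xi(z)=\begin{pmatrix}B_\xi y+g^x_\xi\\-B_\xi^\top x-g^y_\xi\end{pmatrix}=A_\xi(z-z^*)+F_\xi(z^*),\qquad A_\xi=\begin{pmatrix}0&B_\xi\\-B_\xi^\top&0\end{pmatrix}.$$

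The matrix $A=\mathbb EA_\xi$ is skew-symmetric, and $\mathbb EF_\xi(z^*)=0$.

**Assumption 2.1 (Coupling matrix).** The singular values of $B=\mathbb EB_\xi$ lie in $[\mu,L]$, where $0<\mu<L$. Both $\mathbb E(B_\xi-B)^\top(B_\xi-B)$ and $\mathbb E(B_\xi-B)(B_\xi-B)^\top$ have operator norm at most $\sigma_B^2$.

**Assumption 2.2 (Noise at the equilibrium).** We have $\mathbb E\|F_\xi(z^*)\|^2\le\sigma_g^2$. The initial point satisfies $\|z_0-z^*\|\le D$.

The statistical benchmark is

$$\sigma_\star^2=\mathbb E\|A^{-1}F_\xi(z^*)\|^2\le\sigma_g^2/\mu^2 .$$

If $B_\xi=B$ is known and the intercepts are Gaussian, a call amounts to a Gaussian observation of $z^*$ with total variance $\sigma_\star^2$. The minimax risk is then asymptotic to $\sigma_\star^2/K$, so this leading term cannot be improved.

## 3 OPTIMAL RATES WITH RESTARTING AND FILTERING

We begin with restarted averaging. An *epoch* of length $N$ from $z_{-1}=z_0$ runs the classical leapfrog scheme with a Halpern-type anchor:

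$$z_{t+1}=(1-\alpha)z_{t-1}+\alpha z_0-\eta F_{\xi_t}(z_t),\qquad q=\Big(\frac\chi N\Big)^{1/6},\quad\eta=\frac{q^3}{\mu\chi},\quad\alpha=\frac{q^4}\chi.\tag{2}$$

It returns $\bar z=N^{-1}\sum_{t=0}^{N-1}z_t$, which starts the next epoch. Let $N_0=\lceil c_0\chi\rceil$ for a sufficiently large universal constant $c_0$.

**Algorithm 1 (Restarted averaging with $K$ calls).**

1. Run $j_0=\lceil\log_4^+(\mu D\sqrt{N_0}/\sigma_g)\rceil$ epochs of length $N_0$. This takes $K_0=j_0N_0$ calls.
2. Put $M=K-K_0$ and stop if $M<2N_0$. Otherwise run epochs of lengths $2N_0,4N_0,\dots$ as long as their total is at most $M_1=\frac M2(\chi/M)^{1/9}$.
3. Spend the remaining calls on one epoch.

**Theorem 3.1 (Restarted averaging).** *Let Assumptions 2.1 and 2.2 hold with $\sigma_g>0$. For every $K>K_0$, the output of Algorithm 1 satisfies*

$$\|\hat z_K-z^*\|_{L^2}\le\frac{\sigma_\star}{\sqrt{K-K_0}}+\frac{C\sigma_g}{\mu\sqrt{K-K_0}}\Big(\frac{\chi}{K-K_0}\Big)^{1/9}.\tag{3}$$

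*Here $C$ is universal and $K_0=O\big(\chi\log(2+\chi\mu^2D^2/\sigma_g^2)\big)$.*

We next determine exactly how fast the initial error can be forgotten. From now on $\sigma_B>0$. Let $\psi$ be meromorphic and injective near the closed unit disc, and real on the real axis. Call $\psi$ *admissible with parameter* $\rho\in(0,1)$ if $\psi(0)=\infty$, $\psi(\rho)=0$, $\psi$ omits $[\mu^2,L^2]$, and

$$\mathcal C_\psi(\lambda):=\oint\frac{|\psi|+\lambda^2}{|\psi-\lambda^2|^2}<\frac1{\sigma_B^2}\qquad\text{for all }\lambda\in[\mu,L].\tag{4}$$

Define

$$\mathfrak r=\sup\{\log(1/\rho):\ \text{some }\psi\text{ is admissible with parameter }\rho\}.$$

The image of the unit circle is a curve surrounding $[\mu^2,L^2]$, and $\log(1/\rho)$ is the Green function of its exterior at the origin. Condition (4) says how far the noise pushes this curve from the spectrum.

An admissible map is negative on $(0,\rho)$, since it omits $[\mu^2,L^2]$. Its only zero and its only pole are simple. Hence

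$$-\frac1{\psi(w)}=\frac{w(1-\rho w)}{\rho-w}\,k(w)^2,$$

where $k$ is holomorphic near the closed disc and has real coefficients. Write $k(\rho w)=\sum_{j\ge0}a_jw^j$ and $a_{-1}=0$. For $T\ge1$, *filtered SEG* is

$$\begin{aligned}z_{t+1/2}&=z_t-T\sum_{j=0}^ta_jF_{\xi_{t-j}}(z_{t-j}),\\ z_{t+1}&=z_t-\frac1T\sum_{j=0}^t(a_j-\rho^2a_{j-1})F_{\xi'_{t-j}}(z_{t-j+1/2}).\end{aligned}\tag{5}$$

Each iteration makes two calls.

**Theorem 3.2 (Exact exponent).**

*(a) For every admissible $\psi$ there are $T$ and $C_\psi$, depending only on $\psi,\mu,L,\sigma_B$, such that under Assumptions 2.1 and 2.2 the iterates (5) satisfy*

$$\mathbb E\|z_N-z^*\|^2\le C_\psi\big(\rho^{2N}D^2+\sigma_g^2/\mu^2\big)\qquad\text{for all }N.$$

*(b) For every $\varepsilon>0$ there is $c=c(\varepsilon,\mu,L,\sigma_B)>0$ with the following property. For every $K$ and all sufficiently large $n$, every randomized algorithm making $K$ calls has*

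$$\mathbb E\|\hat z_K-z^*\|^2\ge c\,e^{-(\mathfrak r+\varepsilon)K}D^2$$

*on some instance satisfying Assumptions 2.1 and 2.2 with $\sigma_g=0$.*

The dimension-free minimax risk under interpolation is therefore $e^{-(\mathfrak r+o(1))K}D^2$. The hard instances have Gaussian coupling matrices, so after a translation they also meet the assumptions of Li et al. (2022).

Using (5) for the burn-in makes both leading constants sharp.

**Theorem 3.3 (Sharp burn-in).** *Let Assumptions 2.1 and 2.2 hold with $\sigma_g>0$. For every $\varepsilon\in(0,\mathfrak r)$, filtered SEG followed by restarted averaging satisfies (3) with*

$$K_0\le\frac1{\mathfrak r-\varepsilon}\log^+\frac{\mu^2D^2}{\sigma_g^2}+C(\varepsilon,\mu,L,\sigma_B).$$

*Conversely, any algorithm guaranteeing mean squared error $O(\sigma_g^2/\mu^2)$ in all dimensions needs at least $(1-o(1))\,\mathfrak r^{-1}\log(\mu^2D^2/\sigma_g^2)$ calls as $D/\sigma_g\to\infty$.*

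Our last result estimates $\mathfrak r$. It also covers methods that query a sample more than once, such as same-sample SEG.

**Proposition 3.4 (Explicit bounds).** *Let $\theta=\sigma_B/\sqrt{\mu L}$ and*

$$\mathfrak r_0=\min\Big\{\log\frac{L+\mu}{L-\mu},\ \log\Big(1+\frac{\mu^2}{\sigma_B^2}\Big)\Big\}.$$

*(a) If $\theta<1$, then $\mathfrak r\ge2\operatorname{artanh}\big(\frac{(1-\theta)^2}{1+\theta}\frac\mu L\big)$. If $\theta\ge\frac12$, then $\mathfrak r\ge\frac{\mu^2}{12\sigma_B^2}$.*

*(b) Even if calls may reuse samples, the dimension-free minimax risk under interpolation is at least $cK^{-2}e^{-\mathfrak r_0K}D^2$ for $K\ge1$, with $c>0$ universal. In particular, $\mathfrak r\le\mathfrak r_0$.*

For $\chi\ge3$ these bounds give $1/(12\chi)\le\mathfrak r\le\mathfrak r_0\le12/\chi$.

## 4 CONCLUSIONS

With one call per sample, we have determined the optimal interpolation exponent and the leading constant of the burn-in for (1), while attaining the efficient statistical error. The exponent is given by a variational formula, and we do not know a closed form for it. We also have not quantified how $C_\psi$ and $T$ grow as the exponent approaches $\mathfrak r$. With sample reuse, our bounds match in order, and they match asymptotically as $\theta\to0$. The exact exponent in that model remains open.

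## References

- A. Alacaoglu and J.-H. Kim (2026). Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel (2020). Accelerating smooth games by manipulating spectral shapes. AISTATS.
- B. Bamieh (2012). Structured stochastic uncertainty. Allerton Conference.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2024). Query lower bounds for log-concave sampling. J. ACM.
- M. Dereziński, E. N. Epperly and R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- T. A. Driscoll, K.-C. Toh and L. N. Trefethen (1998). From potential theory to matrix iterations in six steps. SIAM Review.
- S. S. Du, G. Gidel, M. I. Jordan and C. J. Li (2022). Optimal extragradient-based bilinearly-coupled saddle-point optimization. arXiv:2206.08573.
- B. Gustafsson and M. Sakai (1994). Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. Nonlinear Analysis.
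- Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos (2020). Explore aggressively, update conservatively. NeurIPS.
- A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas (2020). Linear lower bounds and conditioning of differentiable games. ICML.
- Y. Ji, G. Lan and J. Zhu (2026). Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.
- C. J. Li, Y. Yu, N. Loizou, G. Gidel, Y. Ma, N. Le Roux and M. I. Jordan (2022). On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging. AISTATS; arXiv:2107.00464.
- T. Li, G. Lan and A. Pananjady (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
- N. Loizou et al. (2020). Stochastic Hamiltonian gradient methods for smooth games. ICML.
- B. T. Polyak and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. SIAM J. Control Optim.
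- T. Ransford (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou (2024). Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
- T. Yoon and N. Loizou (2026). On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182.

## A COMPARISON WITH EXISTING RATES

The step size of Li et al. (2022) satisfies $\eta\le\min\{1/L,\ \alpha\mu^2/(2\sigma_B^2L)\}$, where $\alpha\in(0,1)$ is their tuning parameter. Their interpolation exponent is at most $\sqrt{1-\alpha}\,\eta\mu/e$. The table counts samples, although their method makes two calls per sample and ours makes one.

| | Li et al. (2022) | This paper |
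|---|---|---|
| Coefficient of $1/K$ | at least $18\sigma_g^2/\mu^2$ | $\sigma_\star^2\le\sigma_g^2/\mu^2$ |
| Order of burn-in, without the logarithm | at least $\frac L\mu(1+\frac{\sigma_B^2}{\mu^2})$ | $\frac L\mu+\frac{\sigma_B^2}{\mu^2}$ |
| Interpolation exponent | at most $\frac\mu L\min\{0.368,\ 0.071\frac{\mu^2}{\sigma_B^2}\}$ | $\mathfrak r$ |
| Moments of $B_\xi$ | four | two |
| Independent intercepts | required | not required |

Proposition 3.4(a), applied separately for $\theta\le0.47$, $0.47\le\theta\le0.5$ and $\theta\ge0.5$, shows that $\mathfrak r$ exceeds their exponent for all parameter values. When $\sigma_B^2=\mu L$, the order of the burn-in falls from $(L/\mu)^2$ to $L/\mu$.

## B TECHNICAL ANALYSIS FOR §3

Throughout, $\sigma=\sigma_B$.

### B.1 Analysis of Theorem 3.1

Write $e_t=z_t-z^*$ and $\varsigma_N=\sigma_g/(\mu\sqrt N)$.

**Lemma B.1.** *If $q\le1/3$, an epoch from a fixed point $z_0$ satisfies*

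$$\|\bar z-z^*\|_{L^2}\le\sigma_\star/\sqrt N+Cq\,(\|e_0\|+\varsigma_N),$$

*with $C$ universal.*

*Proof.* The parameters satisfy $\eta L\le\frac12$, $\alpha\le\frac14$ and $\eta^2\sigma^2\le\alpha/8$. Put $\gamma=\alpha/\eta=q\mu$ and

$$z_\gamma=z^*+\gamma(A+\gamma I)^{-1}e_0,\qquad u_t=z_t-z_\gamma,\qquad\zeta_t=F_{\xi_t}(z^*)+(A_{\xi_t}-A)e_t.$$

Skew-symmetry gives $\|z_\gamma-z^*\|\le\|e_0\|$, $\|u_0\|\le\|e_0\|$ and $\|(A+\gamma I)^{-1}v\|\le\|A^{-1}v\|$ for all $v$.

The recursion is $u_{t+1}=(1-\alpha)u_{t-1}-\eta Au_t-\eta\zeta_t$. Define

$$\mathcal E_t=\|u_t\|^2+(1-\alpha)\|u_{t-1}\|^2+\eta\langle u_t,Au_{t-1}\rangle\ge\tfrac34\|u_t\|^2.$$

Let $\mathbb E_t$ denote expectation over $\xi_t$. Expanding and using $A^\top=-A$ gives

$$\mathbb E_t\mathcal E_{t+1}=(1-\alpha)\mathcal E_t+\eta^2\mathbb E_t\|\zeta_t\|^2.$$

Moreover, $\mathbb E_t\|\zeta_t\|^2\le3\sigma_g^2+4\sigma^2\mathcal E_t+3\sigma^2\|e_0\|^2$. By induction, $\mathbb E\mathcal E_t\le2\|e_0\|^2+6\eta^2\sigma_g^2/\alpha$. Therefore

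$$\|e_t\|_{L^2}\le\Xi:=C(\|e_0\|+q^{-2}\varsigma_N).$$

Summing (2) yields

$$(A+\gamma I)(\bar z-z^*)=\gamma e_0-\frac1N\sum_{t=0}^{N-1}\zeta_t-\frac{(z_N-z_0)+(1-\alpha)(z_{N-1}-z_0)}{\eta N}.$$

Apply $(A+\gamma I)^{-1}$ and take $L^2$ norms. The first term contributes at most $q\|e_0\|$. The two parts of $\zeta_t$ are martingale differences, and contribute at most $\sigma_\star/\sqrt N$ and $\sigma\Xi/(\mu\sqrt N)\le q^3\Xi$. The last term contributes at most $4q^3\Xi$, since $\mu\eta N=q^{-3}$. ∎

*Proof of Theorem 3.1.* By conditioning, the lemma also applies to a random start, with $\|e_0\|_{L^2}$ in place of $\|e_0\|$. Choose $c_0$ so that $N\ge N_0$ implies $q\le\frac13$ and $Cq\le\frac14$. An epoch then turns an $L^2$ error $\epsilon$ into at most $\frac14\epsilon+\frac54\varsigma_N$.

After Step 1 the error is at most $4^{-j_0}D+\frac53\varsigma_{N_0}\le3\varsigma_{N_0}$. This proves (3) when $M<2N_0$.

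Otherwise, since $\frac{3\sqrt2}4+\frac54<3$, the error after each doubling epoch of length $N$ is at most $3\varsigma_N$. The last length $N'$ used before Step 3, taken as $N_0$ if there is no doubling epoch, is at least $M_1/4$. The final epoch has length at least $M-M_1\ge M/2$. By Lemma B.1 its error is at most

$$\frac{\sigma_\star}{\sqrt M}\Big(1+\frac{M_1}M\Big)+C\Big(\frac\chi M\Big)^{1/6}\Big(\frac M{M_1}\Big)^{1/2}\varsigma_M.$$

Substituting $M_1$ gives (3). ∎

### B.2 Analysis of Theorem 3.2

*Proof of part (a).* Let $e_t=z_t-z^*$ and $d_t=(z_t-z_{t+1/2})/T$. Then

$$F_{\xi_t}(z_t)=Ae_t+\zeta_t+p_t,\qquad-F_{\xi'_t}(z_{t+1/2})/T=Ad_t+\zeta'_t+p'_t,$$

where

$$\zeta_t=(A_{\xi_t}-A)e_t,\quad\zeta'_t=(A_{\xi'_t}-A)d_t,\quad p_t=F_{\xi_t}(z^*),\quad p'_t=-F_{\xi'_t}(z_t)/T.$$

For a sequence $u_t$, let $\tilde u=\sum_t\rho^{-t}u_tw^t$ be its weighted formal power series. Put $k_1=\frac{w(1-\rho w)}{\rho-w}k$ and $P=kk_1=-1/\psi$. Iteration (5) reads

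$$\tilde d=k(A\tilde e+\tilde\zeta+\tilde p),\qquad\tilde e=\frac{\rho\,e_0}{\rho-w}+k_1(A\tilde d+\tilde\zeta'+\tilde p').$$

With $S=(I-PA^2)^{-1}$, the solution is

$$\begin{pmatrix}\tilde e\\\tilde d\end{pmatrix}=\frac{\rho}{\rho-w}\begin{pmatrix}S\\kAS\end{pmatrix}e_0+\begin{pmatrix}PAS\\kS\end{pmatrix}(\tilde\zeta+\tilde p)+\begin{pmatrix}k_1S\\PAS\end{pmatrix}(\tilde\zeta'+\tilde p').\tag{6}$$

The matrix $A$ is normal, with eigenvalues $\pm i\lambda$ for $\lambda\in[\mu,L]$. On the corresponding eigenspace, $S=\psi/(\psi-\lambda^2)$, which vanishes at $\rho$. All multipliers in (6) are thus holomorphic on a disc of radius greater than one. Their coefficients decay geometrically, uniformly in $\lambda$.

On the unit circle, $|k|^2=|k_1|^2=|P|$. Each of the last two columns in (6) therefore has mean squared norm

$$\oint\frac{\lambda^2|P|^2+|P|}{|1+\lambda^2P|^2}=\mathcal C_\psi(\lambda).$$

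Let $\tau^2=\sigma^2\max_\lambda\mathcal C_\psi(\lambda)<1$ and

$$\mathcal N^2=\sum_{t\le N}\rho^{-2t}\,\mathbb E\big(\|e_t\|^2+\|d_t\|^2\big)<\infty.$$

The sequence $\zeta_0,\zeta'_0,\zeta_1,\dots$ consists of martingale differences, with $\mathbb E\|\zeta_t\|^2\le\sigma^2\mathbb E\|e_t\|^2$ and $\mathbb E\|\zeta'_t\|^2\le\sigma^2\mathbb E\|d_t\|^2$. By orthogonality and Parseval's identity, their joint contribution to (6) has weighted norm at most $\tau\mathcal N$.

Also $\|p'_t\|_{L^2}\le((L+\sigma)\|e_t\|_{L^2}+\sigma_g)/T$. Applying Young's convolution inequality to the remaining terms gives

$$\mathcal N\le\tau\mathcal N+C\big(D+\rho^{-N}\sigma_g+\mathcal N/T\big),$$

where $C$ depends only on $\psi,\mu,L,\sigma$. Take $T\ge\max\{1,2C/(1-\tau)\}$ and use $\|e_N\|_{L^2}\le\rho^N\mathcal N$. ∎

For part (b) we introduce an obstacle problem. A *weight* $m$ consists of positive masses $m_\lambda$ on a nonempty finite subset of $[\mu,L]$. Its total mass is $|m|$, and its *poles* are the corresponding points $\pm1/\lambda$. Set

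$$\Gamma=\{\pm1/\lambda:\lambda\in[\mu,L]\},\qquad Q_\lambda(s)=\frac s{1-\lambda s},\qquad\Phi=\sum_\lambda m_\lambda\Phi_\lambda,$$

where, for $s\in\mathbb C$,

$$\Phi_\lambda(s)=\frac{|Q_\lambda(s)|^2+|Q_{-\lambda}(s)|^2}2=\frac{|v|+\lambda^2}{|v-\lambda^2|^2},\qquad v=s^{-2}.\tag{7}$$

A *competitor* is a subharmonic function $f\le\Phi$ on $\mathbb C\setminus\Gamma$ such that $f+\log|s|$ is bounded above near infinity. Lemma B.4 below shows that there is a largest competitor $f_m$, and that it is continuous. Put

$$V_m=\Phi-f_m,\qquad\mathcal D(m)=V_m(0)+|m|/\sigma^2.$$

The next two lemmas show that $\mathcal D$ limits every algorithm, and that admissible maps approach this limit. They are proved in §B.5.

**Lemma B.2.** *Fix a weight $m$, $\delta\in(0,1)$ and $K\ge1$. For all sufficiently large $n$, every randomized algorithm making $K$ calls satisfies*

$$\mathbb E\|\hat z_K-z^*\|^2\ge\frac{c(\delta)}{K^2}\exp\Big(-2K\,\frac{1+\delta^2}{(1-\delta)^2}\,\mathcal D(m)\Big)D^2$$

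*on some instance with $\sigma_g=0$, where $c(\delta)>0$.*

**Lemma B.3.** *We have $\mathfrak r\ge2\inf_m\mathcal D(m)$.*

*Proof of part (b).* In Lemma B.2, choose $m$ with $\mathcal D(m)$ close to its infimum and choose $\delta$ small. Apply Lemma B.3 and absorb $K^{-2}$ into the exponential. ∎

### B.3 Analysis of Theorem 3.3

Choose an admissible map with $\log(1/\rho)\ge\mathfrak r-\varepsilon$. Run (5) for $\lceil\log^+(\mu D/\sigma_g)/\log(1/\rho)\rceil$ iterations. By Theorem 3.2(a), the mean squared error is then at most $2C_\psi\sigma_g^2/\mu^2$.

A number of epochs of length $N_0$, depending only on $C_\psi$ and $N_0$, reduces the $L^2$ error to $3\varsigma_{N_0}$. Steps 2 and 3 of Algorithm 1 then give (3), exactly as in §B.1.

The converse follows from Theorem 3.2(b), because instances with no noise at the equilibrium satisfy Assumption 2.2 for every $\sigma_g$. ∎

### B.4 Analysis of Proposition 3.4

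*Proof of (a).* Let $\theta<1$ and define

$$\mu_1=\sqrt{1-\theta}\,\mu,\quad L_1=\frac L{\sqrt{1-\theta}},\quad\vartheta=2\arctan\theta,$$

$$a=\frac{L_1^2-\mu_1^2}2,\quad b=\mu L\tan\vartheta,\quad c=\frac{L_1^2+\mu_1^2}2.$$

The map

$$\psi(w)=c-\frac{a+b}{2w}-\frac{(a-b)w}2$$

is injective near the closed disc. It sends the disc onto the exterior of the ellipse with center $c$ and semi-axes $a,b$. This ellipse surrounds $[\mu^2,L^2]$. It lies in the sector $|\arg v|\le\vartheta$, since $b^2/(c^2-a^2)=\tan^2\vartheta$. Thus $|\psi|\le\sec\vartheta\,\operatorname{Re}\psi$ on the circle.

The mean value property gives $\oint(\psi-\lambda^2)^{-1}=0$. Taking real parts,

$$\oint\frac{\operatorname{Re}\psi}{|\psi-\lambda^2|^2}=\lambda^2\oint\frac1{|\psi-\lambda^2|^2}=\frac{a\lambda^2}{b(\lambda^2-\mu_1^2)(L_1^2-\lambda^2)},$$

where the last integral is evaluated by residues. Since $(1+\sec\vartheta)/\tan\vartheta=1/\theta$, we obtain

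$$\mathcal C_\psi(\lambda)\le\frac1{2\theta\mu L}\Big(\frac{\mu_1^2}{\lambda^2-\mu_1^2}+\frac{L_1^2}{L_1^2-\lambda^2}\Big)\le\frac{2-\theta}{2\theta^2\mu L}<\frac1{\sigma^2}.$$

So $\psi$ is admissible. Solving $\psi(\rho)=0$ gives

$$\frac1\rho=\frac{L_1+p\mu_1}{L_1-p\mu_1},\qquad p=\sec\vartheta-\tan\vartheta=\frac{1-\theta}{1+\theta}.$$

This is the first bound. For $\theta\ge\frac12$, apply it with $L$ enlarged to $4\sigma^2/\mu$. ∎

*Proof of (b).* Let $n=1$, $z_0=0$ and $p=\mu^2/(\mu^2+\sigma^2)$. Take $B_\xi=\mu/p$ with probability $p$ and $B_\xi=0$ otherwise. Set $F_\xi(z)=A_\xi(z-z^*)$, where $z^*=\pm(D,0)$ has a random sign. With probability $(1+\mu^2/\sigma^2)^{-K}$, the first $K$ samples vanish identically. On that event the mean squared error is at least $D^2$.

The bound involving $\frac{L+\mu}{L-\mu}$ uses an oracle without noise, for which reuse is irrelevant. It is proved in the remark after Lemma B.2's proof. Finally, $\mathfrak r\le\mathfrak r_0$ follows by comparison with Theorem 3.2(a). ∎

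### B.5 Auxiliary Proofs

#### B.5.1 Proof of Lemma B.2

**The instance.** Let $\bar m=(1-\delta)m/|m|+\delta\,\mathrm{Unif}[\mu,L]$. Take $B$ diagonal, with entries in $[\mu,L]$ whose empirical law tends to $\bar m$ as $n\to\infty$. Let $x^*,y^*$ be independent uniform unit vectors. Set

$$B_\xi=B+\sigma Z_\xi,\qquad F_\xi(z)=A_\xi(z-z^*),$$

where $Z_\xi$ has independent $\mathcal N(0,1/n)$ entries. The assumptions hold with $z_0=0$, $D^2=2$ and $\sigma_g=0$. Other values of $D$ follow by scaling.

The algorithm receives this game after independent Haar rotations of the two players' spaces. It suffices to bound the risk averaged over this random instance, so we may fix the algorithm's random seed. We work in unrotated coordinates.

Split each call into two halves, indexed by $i=1,\dots,2K$. Let $e_i$ be the corresponding error, $x_t-x^*$ or $y_t-y^*$. Up to sign, it produces the response

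$$r_i=Be_i+\sigma\|e_i\|\zeta_i$$

in the other player's space. Here $\zeta_i$ is $Z_\xi^\top$ or $Z_\xi$ applied to $e_i/\|e_i\|$, with any fixed unit vector used if $e_i=0$.

**Step 1: reduction to linear combinations.** For each player, let $\mathcal S$ be the span of the past queries and responses in that player's space. Condition on the unrotated game, the past, and the restriction of each rotation to its space $\mathcal S$. By induction, the rotations are independent and uniform among the extensions of these restrictions, while the algorithm's next query is determined.

In unrotated coordinates, the component of that query orthogonal to $\mathcal S$ therefore has a uniform direction in $\mathcal S^\perp$. We can generate this direction by projecting a fresh $\mathcal N(0,I/n)$ vector, which we call a *probe*.

Each half of each query, and of the output, is thus a linear combination of probes and earlier responses in its own space. Stacking the vectors, and writing $\hat e$ for the output error, we have

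$$e=-Jz^*+Hr+\text{probes},\qquad\hat e=-z^*+\hat Hr+\text{probes}.$$

Here $z^*$ is the column $(x^*,y^*)$, and $J\in\{0,1\}^{2K\times2}$ records the player of each half-call. The scalar matrix $H$ is strictly lower triangular. Entries of $H$ and $\hat H$ vanish unless their row and column belong to different players. These matrices may depend on the whole history.

Put

$$\Theta=\operatorname{diag}(\|e_i\|),\qquad R=(I-\lambda H)^{-1},\qquad\Pi=I_2+\lambda\hat HRJ.$$

Solving for the errors gives

$$e=-RJz^*+\sigma RH\Theta\zeta+\text{probes},\qquad\hat e=-\Pi z^*+\sigma\hat HR\Theta\zeta+\text{probes}.\tag{8}$$

All coefficients in (8), including those of the probes, are polynomials in $\lambda$ of degree at most $2K$, evaluated at $\lambda=B$.

**Step 2: approximate orthogonality.** Let $\mathcal U$ be the list consisting of $x^*,y^*$, the probes and the $\zeta_i$. For a fixed polynomial $\pi$ and $u,u'\in\mathcal U$,

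$$\langle u,\pi(B)u'\rangle\longrightarrow\mathbf 1_{u=u'}\int\pi\,d\bar m$$

in $L^2$, uniformly over algorithms. Indeed, given the past, each vector is Gaussian or spherical, with mean zero and covariance $I/n$. The only remaining dependence is between $Z_\xi^\top a$ and $Z_\xi b$ from the same call, for unit vectors $a,b$. Wick's formula gives $\mathbb E\langle Z_\xi^\top a,\pi(B)Z_\xi b\rangle^2=O(1/n)$.

The limiting Gram matrix of $\{B^ju:0\le j\le2K,\ u\in\mathcal U\}$ is positive definite. For large $n$, with probability at least $\frac12$, we therefore have

$$\Big\|\sum_{u\in\mathcal U}\pi_u(B)u\Big\|^2\ge(1-\delta)\sum_{u\in\mathcal U}\int\pi_u^2\,d\bar m\tag{9}$$

simultaneously for all real polynomials of degree at most $2K$. The rest of the proof is deterministic on this event.

Every row of $RJ$ is nonzero at $\lambda=0$, so (9) implies $e_i\ne0$. Replace $(H,J,\hat H)$ by $(\Theta^{-1}H\Theta,\Theta^{-1}J,\hat H\Theta)$, which leaves $\Pi$ unchanged. Apply (9) to (8), dividing the inequality for $e_i$ by $\|e_i\|^2$ and summing over $i$. In the rescaled matrices,

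$$\int\big(\|RJ\|_F^2+\sigma^2\|RH\|_F^2\big)d\bar m\le\frac{2K}{1-\delta},\qquad\int\big(\|\Pi\|_F^2+\sigma^2\|\hat HR\|_F^2\big)d\bar m\le\frac{\|\hat e\|^2}{1-\delta}.\tag{10}$$

Expansion in Legendre polynomials shows that $\max\pi^2\le(2K+1)^2\int\pi^2\,d\mathrm{Unif}$ on $[\mu,L]$ when $\deg\pi\le2K$. Hence, on $[\mu,L]$,

$$\|\Pi\|_F^2+\sigma^2\|\hat HR\|_F^2\le\epsilon^2:=\frac{(2K+1)^2\|\hat e\|^2}{\delta(1-\delta)}.\tag{11}$$

Note that $\epsilon>0$, since $\Pi(0)=I$.

**Step 3: a rank-two perturbation.** For complex $\omega\ne1$, let $H_\omega=H+J\hat H/(\omega-1)$. This matrix links only different players, so its eigenvalues $s_1,\dots,s_{2K}$ are symmetric under $s\mapsto-s$. The determinant lemma and the Woodbury identity give

$$\det(I-\lambda H_\omega)=\frac{\det(\omega I-\Pi)}{(\omega-1)^2},\qquad Q_\lambda(H_\omega)=RH+RJ(\omega I-\Pi)^{-1}\hat HR.\tag{12}$$

In particular, no eigenvalue lies in $\Gamma$ when $|\omega|>\epsilon$.

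Put $\beta=(1+1/\delta)\epsilon$. We will show that

$$\log(1/\beta)\le K\,\frac{1+\delta^2}{(1-\delta)^2}\,\mathcal D(m).\tag{13}$$

We may assume $\beta<1$. For $|\omega|=\beta$ and $\lambda\in[\mu,L]$, (11) gives $\|(\omega I-\Pi)^{-1}\|\le\delta/\epsilon$. Thus

$$\sigma^2\|Q_\lambda(H_\omega)\|_F^2\le\big(\sigma\|RH\|_F+\delta\|RJ\|_F\big)^2\le(1+\delta^2)\big(\sigma^2\|RH\|_F^2+\|RJ\|_F^2\big).$$

By Schur's inequality and the symmetry of the spectrum, $\sum_i\Phi_\lambda(s_i)\le\|Q_\lambda(H_\omega)\|_F^2$. Integrate against $m\le\frac{|m|}{1-\delta}\bar m$ and use (10) to obtain

$$\sum_i\Phi(s_i)\le2K\,\frac{1+\delta^2}{(1-\delta)^2}\,\frac{|m|}{\sigma^2}\qquad(|\omega|=\beta).\tag{14}$$

**Step 4: the sub-mean inequality.** Put $w=\beta/\omega$ and $\varphi(w)=\sum_if_m(s_i)$. This function is continuous near the closed unit disc, except at $w=\beta$. It is subharmonic there, because the eigenvalues are locally holomorphic outside a discrete set. Since $H$ is nilpotent, $\varphi(0)=-2KV_m(0)$.

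As $w\to\beta$, we have $\omega\to1$. Because $\epsilon<\frac12$, (11) and (12) keep the eigenvalues outside a fixed neighborhood of $\Gamma$. There $f_m(s)\le C-\log|1-\mu s|$, so

$$\varphi(w)\le2KC-\log|\det(I-\mu H_\omega)|=2\log|w-\beta|+O(1).$$

Consequently $\varphi(w)-2\log\big|\frac{w-\beta}{1-\beta w}\big|$ extends subharmonically across $\beta$. Its sub-mean inequality at zero reads

$$2\log(1/\beta)-2KV_m(0)\le\oint\varphi.$$

Combining this with $f_m\le\Phi$ and (14) proves (13). The definition of $\epsilon$ in (11) now gives the lemma. ∎

**Remark (no matrix noise).** Steps 1 and 2 and the determinant identity also hold for $B_\xi=B$. At $\omega=0$, (12) shows that $\det\Pi$ is a polynomial of degree at most $K$ in $\lambda^2$, equal to one at zero. Chebyshev's extremal property gives

$$\epsilon^2\ge\max_{[\mu,L]}|\det\Pi|\ge\Big(\frac{L-\mu}{L+\mu}\Big)^K.$$

Taking $\delta=\frac12$ completes Proposition 3.4(b).

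#### B.5.2 The obstacle problem

Write $s=s_1+is_2$. Let $G$ be the Green function of $\mathbb C\setminus\Gamma$ with pole at infinity. It is continuous and vanishes on $\Gamma$. Define

$$\Psi=\sum_\lambda m_\lambda\sum_\pm(\operatorname{Im}Q_{\pm\lambda})^2=\sum_\lambda m_\lambda\sum_\pm\frac{s_2^2}{|1\mp\lambda s|^4},\qquad W=\Delta\Phi=2\sum_\lambda m_\lambda\sum_\pm\frac1{|1\mp\lambda s|^4}.$$

Since $\frac12|Q|^2-(\operatorname{Im}Q)^2=\frac12\operatorname{Re}Q^2$, the function $\Phi-\Psi$ is harmonic off the poles and bounded near infinity.

**Lemma B.4.** *The largest competitor $f_m$ exists. Extend $V_m$ by zero to $\Gamma$. Then:*

*(a) $V_m$ is continuous, nonnegative, and invariant under $s\mapsto-s$ and $s\mapsto\bar s$. It vanishes near every pole, and $V_m-\log|s|$ has a finite limit at infinity.*

*(b) $f_m$ is harmonic on $\Omega_m=\{V_m>0\}$.*

*(c) If $m,m'$ have the same support and $m\le(1+\varepsilon)m'$, then $V_{m'}\le V_m+\varepsilon G$.*

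*Proof.* The function $\Phi-\Psi-G$ is a competitor. By the maximum principle on $|s|\ge2/\mu$, all competitors satisfy $f\le C-\log|s|$ there with a common $C$. The upper semicontinuous regularization of their supremum is therefore a competitor. This is $f_m$, and maximality gives its symmetries.

Poisson modification on small discs shows that $f_m$ is harmonic on the open set $\{f_m<\Phi\}$. On the support of its Riesz measure it thus equals the continuous function $\Phi$. The continuity principle states that a logarithmic potential whose restriction to the support is continuous at a point is itself continuous at that point (Ransford, 1995, Theorem 3.1.3). Hence $f_m$ is continuous off $\Gamma$.

The bound $0\le V_m\le\Psi+G$ gives continuity of $V_m$ at the points of $\Gamma$ other than the poles. It also shows that $f_m+\log|s|$ is bounded near infinity. Being harmonic there, this function has a limit.

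For a pole $1/\lambda$, put $\tau=m_\lambda/(\lambda^2|1-\lambda s|^2)$. Let $V_0=\frac12(\tau-1-\log\tau)$ when $\tau<1$, and $V_0=0$ otherwise. Then $V_0\ge0$ is $C^1$, satisfies $\Delta V_0\le W$, and equals $\log|s|+O(1)$ at infinity. So $\Phi-V_0$ is a competitor, and $V_m\le V_0$ vanishes near the pole.

For (c), let $\Phi'$ be the obstacle of $m'$. Then $\Phi'-(V_m+\varepsilon G)/(1+\varepsilon)$ is a competitor for $m'$. ∎

The next lemma shows that the contact set has no components away from $\Gamma$. This is what allows a single conformal map to realize the optimum.

**Lemma B.5.** *Let $E_m=\{V_m=0\}$.*

*(a) $\Omega_m$ is connected, and every point of $E_m$ is joined to $\Gamma$ by a path in $E_m$.*

*(b) $f_m$ is not harmonic in any neighborhood of a point of $E_m\setminus\Gamma$.*

*Proof.* We drop the subscript $m$. The function $V$ is subharmonic on $\Omega$ and vanishes on its boundary. So $\Omega$ has no bounded component. It contains a neighborhood of infinity and is therefore connected.

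*Vertical monotonicity.* We use a standard reflection argument (compare Gustafsson and Sakai, 1994). Fix $b>0$ and let $s'=\bar s+2ib$. For $s_2<b$ we have $W(s)\ge W(s')$. Hence $V(s)-V(s')$ is subharmonic on the part of $\{s_2<b\}$ where it is positive. It tends to zero at the boundary of that set and at infinity, so the set is empty.

Thus $V$ is nondecreasing in $|s_2|$. Every point of $E$ is joined to the real axis by a vertical segment in $E$.

*Real contact points.* Put $h=\Psi-V$. This function is subharmonic off $\Gamma$, harmonic on $\Omega$, and tends to $-\infty$ at infinity. It equals $-V$ on the real axis away from the poles, and equals $\Psi$ near each pole.

Let $a\in E\setminus\Gamma$ be real, so that $h(a)=0$. The function $h$ cannot vanish identically near $a$. Otherwise it would vanish on an open subset of $\Omega$, since $\Psi>0$ off the axis, and hence on all of $\Omega$. By subharmonicity and symmetry, there are points $p\to a$ in the upper half-plane with $h(p)>0$.

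The component of $\{h>0\}$ containing $p$ is bounded and lies in the upper half-plane. By the maximum principle, its closure contains a pole $c$. It then contains an upper half-disc at $c$. Passing to a subsequence, we may take the same $c$ for all $p$.

Form a closed curve from a path joining $p$ to $c$ in this component, its mirror image, and the segment $[\bar p,p]$. On this curve, apart from $c$, we have $h\ge-\varepsilon_p$, where $\varepsilon_p=\max_{[\bar p,p]}|h|\to0$. The curve winds once around every real point $b$ strictly between $\operatorname{Re}p$ and $c$.

Suppose $V(b)>\varepsilon_p$. The component of $\{h<-\varepsilon_p\}$ containing $b$ misses the curve, so it is bounded. It lies in $\Omega$ and stays away from the poles. On it, $h$ is harmonic with boundary value $-\varepsilon_p$, a contradiction.

Letting $p\to a$ shows that the segment from $a$ to $c$ lies in $E$. This proves (a).

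*Part (b).* Suppose $f$ is harmonic near $a\in E\setminus\Gamma$. If $a$ is real, then $h$ is harmonic near $a$, is even in $s_2$, and vanishes on a real segment ending at $a$. So it vanishes near $a$, which was excluded above.

Otherwise, by symmetry, take $\operatorname{Im}a>0$. Then $\partial V/\partial s_2$ is nonnegative near $a$ and zero at $a$. Its Laplacian is $\partial W/\partial s_2<0$, which is impossible at a local minimum. ∎

#### B.5.3 Proof of Lemma B.3

Regard even functions of $s$ as functions of $v=s^{-2}$. Let $\psi$ be an injective meromorphic map on the open disc that omits $[\mu^2,L^2]$. By (7), $\Phi_\lambda\circ\psi$ is subharmonic and nowhere harmonic. Its means over $|w|=r$ therefore increase strictly with $r$. Let $\mathcal C_\psi(\lambda)$ denote their limit as $r\uparrow1$.

**Step 1: a map for each weight.** Fix a finite support $\Lambda$, and suppose $V_m(0)>0$. By Lemma B.5(a), the image of $E_m$ in the $v$-plane is a connected compact set. It contains $[\mu^2,L^2]$ and has connected complement in the sphere. That complement is thus simply connected, and it contains $0$ and $\infty$.

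Let $\psi_m$ be its Riemann map, normalized by $\psi_m(0)=\infty$ and $\psi_m(\rho_m)=0$ with $\rho_m\in(0,1)$. By symmetry and uniqueness, $\psi_m$ is real on the real axis. Put

$$\ell_m=\tfrac12\log(1/\rho_m),\qquad C_m=(\mathcal C_{\psi_m}(\lambda))_{\lambda\in\Lambda}.$$

If $V_m(0)=0$, put $\ell_m=0$ and $C_m=0$. For all weights $m,m'$ on $\Lambda$, we claim that

$$V_{m'}(0)\ge\ell_m-\langle m',C_m\rangle,\qquad\text{with equality if }m'=m.\tag{15}$$

This is immediate if $V_m(0)=0$. Otherwise, since $f_{m'}=\frac12\log|v|+O(1)$ near $v=0$, the function

$$f_{m'}(\psi_m(w))-\tfrac12\log\Big|\frac{w-\rho_m}{1-\rho_mw}\Big|$$

extends subharmonically to the disc. Its value at zero is $\ell_m-V_{m'}(0)$. The sub-mean inequality and $f_{m'}\le\sum_\lambda m'_\lambda\Phi_\lambda$ give (15). For $m'=m$ the function is harmonic, and $V_m\circ\psi_m\to0$ at the unit circle, so equality holds.

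**Step 2: $C_m$ is continuous in $m$.** Let $m^j\to m$ in $(0,\infty)^\Lambda$. By Lemma B.4(c), $V_{m^j}\to V_m$ locally uniformly, and the sets $E_{m^j}$ are uniformly bounded. Their limit points lie in $E_m$.

Conversely, suppose a disc around a point of $E_m$ missed infinitely many $E_{m^j}$. Then $f_m$ would be harmonic in that disc, contradicting Lemma B.5(b). Hence $E_{m^j}\to E_m$ in the Hausdorff metric.

If $V_m(0)>0$, Carathéodory's kernel theorem gives $\psi_{m^j}\to\psi_m$ locally uniformly and $\ell_{m^j}\to\ell_m$. Therefore $\liminf_j C_{m^j}\ge C_m$ in each coordinate. The equality in (15) gives $\langle m^j,C_{m^j}\rangle\to\langle m,C_m\rangle$. Since all masses are positive, $C_{m^j}\to C_m$.

If $V_m(0)=0$, only indices with $V_{m^j}(0)>0$ need attention. The univalent functions $1/(\psi_{m^j}-\mu^2)$ vanish at zero and omit points tending to zero. By Koebe's one-quarter and growth theorems, they tend to zero locally uniformly. They equal $-\mu^{-2}$ at $\rho_{m^j}$, so $\rho_{m^j}\to1$. Now (15) gives $C_{m^j}\to0=C_m$.

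**Step 3: optimizing the weight.** By (15), $-C_m$ is a subgradient of $m\mapsto V_m(0)$. It is continuous by Step 2, so it is the gradient.

For $\varepsilon>0$, the function $\mathcal D(m)-\varepsilon\sum_\lambda\log m_\lambda$ attains its minimum on $(0,\infty)^\Lambda$, because $V_m(0)\ge0$. At a minimizer,

$$C_m(\lambda)=\sigma^{-2}-\varepsilon/m_\lambda<\sigma^{-2}\quad(\lambda\in\Lambda),\qquad\mathcal D(m)=\ell_m+\varepsilon|\Lambda|.\tag{16}$$

**Step 4: passing to the whole interval.** Let $\mathcal D^*=\inf_m\mathcal D(m)$. Since $\mathfrak r>0$ by Proposition 3.4(a), we may assume $\mathcal D^*>0$.

Apply (16) to increasing finite sets $\Lambda_j$ with dense union in $[\mu,L]$, choosing $\varepsilon_j|\Lambda_j|\to0$. For large $j$ we obtain maps $\psi_j$, with zeros $\rho_j$, such that

$$\limsup_j\rho_j\le e^{-2\mathcal D^*},\qquad\mathcal C_{\psi_j}\le\sigma^{-2}\ \text{on }\Lambda_j.$$

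These maps omit an interval. By Montel's theorem, a subsequence converges locally uniformly in the spherical metric to a map $\psi$, with $\rho_j\to\rho\le e^{-2\mathcal D^*}$.

We have $\psi(0)=\infty$ and $\psi(\rho)=0$, so $\rho>0$ and $\psi$ is not constant. It is real on the real axis. By Hurwitz's theorem, it is injective and omits $[\mu^2,L^2]$.

For each $r<1$, the mean of $\Phi_\lambda\circ\psi$ over $|w|=r$ is at most $\sigma^{-2}$ for a dense set of $\lambda$. By continuity, the same holds for all $\lambda\in[\mu,L]$. The inequality is strict, because the means increase strictly with $r$.

Thus, for $\rho<r<1$, the map $w\mapsto\psi(rw)$ is admissible with parameter $\rho/r$. Letting $r\uparrow1$ gives $\mathfrak r\ge\log(1/\rho)\ge2\mathcal D^*$. ∎
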